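# Sign-flip confidence bands for spatial fields governed by an unknown diffusion equation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference on a spatial field, in dimension $d=2$ or $3$, that solves a diffusion–advection–reaction equation whose coefficients, forcing term and boundary conditions are all unknown. The coefficients may be discontinuous. The analyst supplies only a bound $\Lambda$ on the contrast of the diffusion tensor, and a bound on the field and on the lower-order terms. By inverting sign-flip tests, we obtain confidence bands and intervals that are valid in finite samples, for arbitrary locations and for independent errors that are equally likely to be positive or negative. For evenly spread locations and errors with enough mass near zero, their width adapts to the local oscillation of the field. Where this oscillation satisfies a doubling and a non-degeneracy condition, the interval has optimal length up to a constant factor. This optimality holds under Gaussian errors, for each field that meets the bounds with a factor two to spare. We also determine the cost of not knowing the equation. Under Gaussian errors and for $\Lambda\le n^a$ with $a<2/d$, the optimal length at a non-critical point of a harmonic field is, up to logarithmic factors,

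$$\big\{(\sqrt\Lambda-1)^d/n\big\}^{1/(d+2)}+n^{-2/(d+4)}.$$

The main tool is a maximum principle for scattered locations, with nearly sharp dependence on $\Lambda$.

**Keywords:** Adaptive confidence bands, elliptic equations, physics-informed regression, resampling tests.

## 1 Introduction

This work asks how much physical knowledge is needed for valid inference on a spatial field. Spatial Regression with Partial Differential Equation regularization (SR-PDE) estimates the field by penalizing its misfit to a given elliptic equation [Azzimonti et al., 2015; Sangalli, 2021]. Estimation rates for a specified operator are studied, e.g., by Arnone et al. [2022] and Doumèche [2026]. Cavazzutti et al. [2024] take up inference on the field. They find in simulations that the Wald test fails badly, which they attribute to the regularization bias, and they propose sign-flip tests in its place. They also suggest inverting these tests to obtain confidence intervals, but do not study their coverage or length.

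Such intervals face a classical obstacle. An interval that is *honest*, i.e., valid uniformly over a smoothness class, cannot adapt to additional smoothness [Low, 1997]. One remedy is to assume self-similarity, which removes the troublesome functions from the model; see Giné and Nickl [2010], Hoffmann and Nickl [2011], Bull [2012] and, for local adaptation, Patschkowski and Rohde [2019]. Another is to assume monotonicity or convexity, as in Dümbgen [2003], Dümbgen and Johns [2004], Cai et al. [2013] and Bellec [2016].

Neither assumption expresses what is usually known about a temperature or a hydraulic head. Such a field is known to diffuse, but through a medium that has not been mapped. The operator is then unavailable, and the field may have kinks and cusps at unknown places.

Here we show that it is enough to know that the field solves *some* diffusion equation, with given bounds on the coefficients. The work has three parts. First, we prove that a solution which lies below a level on a net of points lies nearly below it everywhere, provided that the net extends about $\sqrt\Lambda$ mesh widths in each direction. Second, we deduce that inverted sign-flip tests give honest and locally adaptive bands, and intervals that are optimal field by field at regular points. Third, we show that a large contrast $\Lambda$ reduces the effective sample size from $n$ to $n/\Lambda^{d/2}$, up to logarithms. To our knowledge, these are the first results on honest adaptive inference for the solution of an unknown elliptic equation.

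Several ingredients come from earlier work. The inversion of multiscale sign tests over a constrained class follows Dümbgen and Johns [2004], and the function-by-function benchmark follows Cai et al. [2013]. In the plane, the link between dense connected level sets and small Poincaré constants is classical [Hayman, 1978], and Logunov et al. [2020] exploit a related idea. The use of radial cutoffs together with Sobolev inequalities on spheres is taken from Bella and Schäffner [2021]. Our last lower bound uses the unpredictable paths of Benjamini et al. [1998] and Häggström and Mossel [1998], which Arias-Castro et al. [2008] applied to signal detection.

Section 2 describes the model and Section 3 states the maximum principle. Section 4 defines and studies the confidence procedures. Section 5 quantifies the effect of the contrast, and Section 6 discusses limitations. All proofs are in the Supporting Information.

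## 2 Spatial regression with an unknown differential operator

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain. At fixed locations $p_1,\dots,p_n\in\Omega$, with $n\ge3$, we observe

$$y_i=f(p_i)+\epsilon_i. \tag{1}$$

The errors are independent, with $\mathbb P(\epsilon_i>0)=\mathbb P(\epsilon_i<0)=1/2$. They need not be identically distributed or have moments. Covariates are considered in Remark 3.

### 2.1 The class of fields

**Definition 1.** For $\Lambda,M\ge1$, the class $\mathcal E=\mathcal E(\Lambda,M)$ consists of the continuous functions $f\in H^1_{\rm loc}(\Omega)$ with $|f|\le M$ that solve weakly

$$-\operatorname{div}(K\nabla f)+b\cdot\nabla f+cf=u\quad\text{in }\Omega, \tag{2}$$

for some measurable $K,b,c,u$, where $K$ is symmetric with eigenvalues in $[1,\Lambda]$ and $|b|,|c|,|u|\le M$.

The coefficients may differ from one member of $\mathcal E$ to another, and no boundary condition is imposed. We write $B(p,r)$ for an open ball, and set

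$$r_p=\min\{\operatorname{dist}(p,\partial\Omega),1/M\},\qquad \omega_f(p,r)=\sup_{q\in B(p,r)}|f(q)-f(p)|.$$

### 2.2 Current approaches for inference on $f$

The tests of Cavazzutti et al. [2024] concern a field that is specified up to a scale factor. To turn such a test into an interval for the single value $f(p)$, one must say which fields are allowed, since a narrow spike at $p$ is invisible in the data.

The usual choice is a Hölder ball, with the interval widened by the worst-case bias. This is of little use for $\mathcal E$. In the plane, the function $\varrho^\gamma\cos\vartheta$, written in polar coordinates with $0<\gamma\le1$, solves a diffusion equation of contrast $\gamma^{-2}$ [see Meyers, 1963]. Hence the common Hölder exponent of the class is at most $\Lambda^{-1/2}$. For $\Lambda=100$, the worst-case approach gives a width of order at least $n^{-1/22}$ at every point. The interval below has length of order $n^{-1/4}$ wherever $f$ has a nonzero gradient, and it remains valid at the cusps.

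## 3 A maximum principle for scattered locations

A sign test can establish that $f\le t$ *somewhere* in a small cube. The next result turns many such statements into a bound that holds *everywhere* in a ball. We write $\operatorname{osc}_Bf=\sup_Bf-\inf_Bf$.

**Theorem 1.** There is a constant $C_0$, depending only on $d$, with the following property. Let $f\in\mathcal E(\Lambda,M)$, $p\in\Omega$, $r\le r_p$ and $0<\eta\le1/2$, and set

$$H(\eta)=C_0\sqrt\Lambda\,\log^{3/2}(\Lambda/\eta).$$

Suppose that every point of $B(p,3r/4)$ is within distance $r/H(\eta)$ of a point where $f\le t$. Then

$$\sup_{B(p,r/2)}f\le t+\eta\operatorname{osc}_{B(p,r)}f+C_0M^2r^2. \tag{3}$$

The proof is in Section S1. The corresponding lower bound follows by considering $-f$.

**Remark 1.** For fixed $\Lambda$, an inequality of this type follows from the De Giorgi–Nash Hölder estimate. That route needs a ratio $H$ at least exponential in $\sqrt\Lambda$, because the Hölder exponent is so small. The content of Theorem 1 is the polynomial dependence, which is sharp up to the logarithm. Indeed, $e^{kz_1/\sqrt\Lambda}\cos(kz_2)$ solves a diffusion equation of contrast $\Lambda$ and vanishes on a net of mesh $\pi/k$, while its amplitude changes only over distances of order $\sqrt\Lambda/k$.

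## 4 Inference on the field

### 4.1 Sign-flip band and interval

For a half-open dyadic cube $Q\subset\mathbb R^d$, let $\ell_Q$ be its side, $|Q|$ its volume and $n_Q$ the number of locations in it. Given a candidate field $g$ and weights $\tau_Q(g)\ge1$, define

$$T_g(\pi)=\sup_{Q:\,n_Q>0}\frac{\big|\sum_{p_i\in Q}\pi_i\big|}{\sqrt{n_Q\,\tau_Q(g)}}.$$

Let $\kappa_g$ be the $(1-\alpha)$-quantile of $T_g(\pi)$ for $\pi$ uniform on $\{-1,1\}^n$. We say that $g\in\mathcal E$ is *accepted* if $T_g$, evaluated at the signs of the residuals $y_i-g(p_i)$, is at most $\kappa_g$.

**Definition 2 (Sign-flip band).** Take $\tau_Q=\log n$. At each $p\in\Omega$, the band is the smallest closed interval containing $g(p)$ for all accepted $g$. Its width is denoted by $W(p)$.

For a single point $p$, we concentrate the test on the scale at which the candidate field varies as much as the averaged noise.

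**Definition 3 (Sign-flip interval).** Let $r(g)$ be the largest radius of the form $r=2^{-j}r_p$, $j=0,1,\dots$, such that $\omega_g(p,r)+r^2\le(nr^d)^{-1/2}$. Take

$$\tau_Q(g)=1+\Big|\log\frac{\ell_Q}{r(g)}\Big|+\log\Big(1+\frac{\operatorname{dist}(p,Q)}{\ell_Q}\Big).$$

The interval $I(p)$ is the smallest closed interval containing $g(p)$ for all accepted $g$.

**Proposition 1.** For every $n$, every set of locations and every $f\in\mathcal E$, the band covers $f$ on the whole of $\Omega$ with probability at least $1-\alpha$. Likewise, $\mathbb P\{f(p)\in I(p)\}\ge1-\alpha$.

Coverage follows at once from the construction. The difficulty is to show that all accepted fields are close to $f$, although each may solve a different equation.

### 4.2 Width of the band

We need two assumptions, involving a constant $A\ge4$ that the procedures do not use.

**Assumption 1.** Every cube $Q\subset\Omega$ with $n|Q|\ge A\log n$ contains between $n|Q|/A$ and $An|Q|$ locations.

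**Assumption 2.** For $0\le t\le1/A$ and every $i$, both $\mathbb P(\epsilon_i\le t)$ and $\mathbb P(\epsilon_i\ge-t)$ are at least $1/2+t/A$.

For suitable $A$, Assumption 1 holds for regular grids. It also holds, with probability tending to one, for independent locations whose density is bounded above and away from zero. Assumption 2 allows Cauchy errors.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\delta>0$. There is $C$, depending only on $d,A,M,\alpha,\delta$, such that for every $f\in\mathcal E(\Lambda,M)$ the following holds with probability at least $1-\delta$, simultaneously for all $p\in\Omega$.

(i) For every $r\le r_p$,

$$W(p)\le C\bigg\{\omega_f(p,r)+r^2+\Big(\frac{\Lambda^{d/2}\log^{3d/2}(\Lambda n)\log n}{nr^d}\Big)^{1/2}\bigg\}.$$

(ii) If $r_p\ge1/A$ and, for some $\gamma\in(0,2]$, $\omega_f(p,r)\le Ar^\gamma$ for all $r\le r_p$, then

$$W(p)\le C\Big(\frac{\Lambda^{d/2}\log^{3d/2}(2\Lambda)\log n}{n}\Big)^{\gamma/(2\gamma+d)}.$$

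The proof is in Section S2. The exponent $\gamma$ is unknown and may vary with $p$. No member of $\mathcal E$ is removed to obtain this adaptation.

**Remark 2.** A wider band can be written down without optimizing over $\mathcal E$. Let $\kappa$ be the critical value for Definition 2, and let $k_Q$ be the least integer above $(n_Q+\kappa\sqrt{n_Q\log n})/2$. Let $u_Q$ be the minimum of $M$ and the $k_Q$th smallest response in $Q$, with $u_Q=M$ if $k_Q>n_Q$. Every accepted $g$ is at most $u_Q$ somewhere in $Q$. For each $r\le r_p$, Theorem 1 then gives

$$g(p)\le\max_Qu_Q+2M/n+C_0M^2r^2.$$

Here $Q$ ranges over the largest dyadic cubes of diameter at most $r/H(1/n)$ that meet $B(p,3r/4)$. Minimizing over $r$ gives a valid upper limit, and the lower limit is symmetric.

**Remark 3.** Suppose that (1) includes a term $x_i^\top\beta$, and that a region $\mathcal B$ covers $\beta$ with probability $1-\alpha'$. The union over $\beta'\in\mathcal B$ of the bands computed from $y_i-x_i^\top\beta'$ has coverage at least $1-\alpha-\alpha'$.

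### 4.3 Optimality of the interval

The benchmark for a field $f$ at a point $p$ is

$$L_n(f,p)=\inf_{0<r\le r_p}\big\{\omega_f(p,r)+r^2+(nr^d)^{-1/2}\big\}.$$

We call $p$ *regular* for $f$ if

$$\omega_f(p,r)\le A\,\omega_f(p,r/2)\quad\text{and}\quad r^2\le A\,\omega_f(p,r)\qquad\text{for all }r\le r_p. \tag{4}$$

For suitable $A$, this covers every point where $\omega_f(p,r)\asymp r^\gamma$ with $0<\gamma\le2$. Examples are points with a nonzero gradient, non-degenerate critical points, and the cusps of Section 2.2. At such points $L_n\asymp n^{-\gamma/(2\gamma+d)}$.

In the lower bounds the errors are standard Gaussian. An interval is then called *honest* if it covers $g(p)$ with probability at least $1-\alpha$ under every $g\in\mathcal E(\Lambda,M)$.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\delta>0$. There are $c,C,n_0>0$, depending only on $d,A,\Lambda,M,r_p,\alpha,\delta$, such that the following holds for $n\ge n_0$ whenever $p$ is regular for $f$.

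(i) If $f\in\mathcal E(\Lambda,M)$, then $I(p)$ has length at most $CL_n(f,p)$ with probability at least $1-\delta$.

(ii) If $\Lambda,M\ge2$, $f\in\mathcal E(\Lambda/2,M/2)$ and the errors are standard Gaussian, then every honest interval has length at least $cL_n(f,p)$ with probability at least $1-2\alpha-\delta$ under $f$.

The proofs are in Sections S2 and S3. The competitor in (ii) may be designed for the particular field $f$, and may use the error law. It still gains at most a constant factor over the sign-flip interval.

## 5 Effect of the contrast on inference

The bound $\Lambda$ measures how little is known about the medium. When $\Lambda=1$ the diffusion tensor is known exactly. Define

$$\rho_n(\Lambda)=\Big(\frac{(\sqrt\Lambda-1)^d}{n}\Big)^{1/(d+2)}+n^{-2/(d+4)}.$$

**Theorem 4.** Let Assumptions 1 and 2 hold. Fix $0<a<2/d$ and $\delta>0$, and let $1\le\Lambda\le n^a$.

(i) For every $f\in\mathcal E(\Lambda,M)$, with probability at least $1-\delta$,

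$$W(p)\le C\rho_n(\Lambda)\log^2n$$

at all points $p$ such that $r_p\ge1/A$ and $\omega_f(p,r)\le Ar$ for $r\le r_p$.

(ii) Let the errors be standard Gaussian. Let $f$ be harmonic with $|f|\le M/2$, and let $\nabla f(p)\ne0$. For $n\ge n_0$, every honest interval has length at least

$$c\,\rho_n(\Lambda)/\log n$$

with probability at least $1-2\alpha-\delta$ under $f$.

The constants $C,c,n_0$ do not depend on $\Lambda$ or $n$. Those in (ii) may depend on $f$ and $p$.

The proofs are in Sections S2 and S3. There are three regimes.

- If $\Lambda-1\lesssim n^{-1/(d+4)}$, uncertainty about the diffusion tensor does not affect the rate, which is set by the unknown forcing term.
- For fixed $\Lambda>1$, the rate is $n^{-1/(d+2)}$.
- For large $\Lambda$, the sample size is in effect divided by $\Lambda^{d/2}$.

Since the field in (ii) is harmonic, the cost depends on the contrast that the analyst allows, even when the true medium is homogeneous.

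The exponent $d/2$ has a physical explanation. A medium of contrast $\Lambda$ can hide an insulated channel of length $r$ and width $r/\sqrt\Lambda$, which shifts $f(p)$ by an amount of order $r$. A single straight channel only yields the exponent $(d-1)/2$. A channel that winds unpredictably is harder to detect, because evidence cannot be accumulated along its length, and it yields $d/2$.

## 6 Discussion

We have shown that an elliptic equation controls the smoothing bias even when it is not known. Bounds on its coefficients give finite-sample confidence statements, and under Assumptions 1 and 2 their width is governed by the local behavior of the field.

Some limitations remain. The bounds $\Lambda$ and $M$ must be supplied, and Theorem 4(ii) shows that the data cannot replace the first. The constant $C_0$ has not been evaluated and we report no simulations, so the width at moderate sample sizes is still to be assessed. The exact envelopes of Definitions 2 and 3 involve an optimization over $\mathcal E$, for which we give no algorithm. The logarithmic factors in the two parts of Theorem 4 do not match. Extensions to space-time equations, and to efficient joint inference with a linear term, are natural next steps.

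---

# Supporting Information

## S1 Proof of the maximum principle

In this section, constants depend only on $d$.

**Proof of Theorem 1.**

*Step 1: reduction.* Rescale $B(p,r)$ to the unit ball $B_1$, and write $B_s=B(0,s)$. The equation becomes $-\operatorname{div}(K\nabla f)+b\cdot\nabla f=\tilde u$, with $|b|\le1$ and $|\tilde u|\le2M^2r^2$.

The same equation has a solution $f_0\in H_0^1(B_1)$, continuous in $B_1$, with $|f_0|\le C\|\tilde u\|_\infty$ [Gilbarg and Trudinger, 2001, Theorems 8.3, 8.16 and 8.22]. The constant in this bound depends on the lower ellipticity bound and on the bound for $b$, but not on $\Lambda$. Subtracting $f_0$ changes the values of $f$ by at most $CM^2r^2$.

It therefore suffices to treat $\tilde u=0$. We may normalize $\operatorname{osc}_{B_1}f=1$, and must prove $\sup_{B_{1/2}}f\le t+\eta$. Put

$$t'=t+\eta/2,\qquad w=1/H(\eta),\qquad L=\log(\Lambda/\eta).$$

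We may assume $t'<\sup_{B_1}f$. Since also $t\ge\inf_{B_1}f$, we have $|f-t'|\le1$ on $B_1$.

*Step 2: two standard estimates.* Let $v=(\pm f-k)_+$ for a constant $k$, and let $\zeta$ be Lipschitz with compact support in $B_1$. Testing the equation with $\zeta^2v$ gives

$$\int K\nabla(\zeta v)\cdot\nabla(\zeta v)=\int v^2K\nabla\zeta\cdot\nabla\zeta-\int\zeta v\,b\cdot\nabla(\zeta v)+\int\zeta v^2\,b\cdot\nabla\zeta.$$

By Young's inequality,

$$\int|\nabla(\zeta v)|^2\le3\Lambda\int v^2\big(|\nabla\zeta|^2+\zeta^2\big). \tag{S1}$$

Next, for $B(q,\varrho)\subset B_1$,

$$v(q)^2\le C\Lambda^2\varrho^{-d}\int_{B(q,\varrho)}v^2. \tag{S2}$$

We recall De Giorgi's argument, to track the dependence on $\Lambda$. For $\mu>0$, set

$$v_j=\big(v-\mu(1-2^{-j})\big)_+,\qquad\varrho_j=\frac{\varrho(1+2^{-j})}2,\qquad a_j=\mu^{-2}\varrho^{-d}\int_{B(q,\varrho_j)}v_j^2.$$

Take a cutoff $\zeta$ between the radii $\varrho_{j+1}$ and $\varrho_j$, and let $\phi=\zeta v_{j+1}$. We have $\|\phi\|_2^2\le\|\phi\|_4^2\,|\{\phi>0\}|^{1/2}$. Bound the first factor by the Sobolev inequality $\|\phi\|_4\le C\varrho^{1-d/4}\|\nabla\phi\|_2$ and (S1), and the second by Chebyshev's inequality. This gives $a_{j+1}\le C\Lambda8^ja_j^{3/2}$.

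If $a_0\le(64C\Lambda)^{-2}$, induction yields $a_j\le64^{-j}a_0$, so that $v\le\mu$ on $B(q,\varrho/2)$. This proves (S2).

*Step 3: a low value forces a thick sublevel set.* Let $f(q)\le t$ with $|q|\le3/4+w$. For $C_0$ large, $B(q,2w)$ is compactly contained in $B_1$. Put $v=(t'-f)_+$, so that $v\le1$ and $v(q)\ge\eta/2$.

Let $S$ be the set of radii $s\in(w,2w)$ for which $\{v>0\}$ covers at most a fraction $\theta$ of the sphere $\partial B(q,s)$. Suppose that $|S|\ge w/2$, and define

$$\zeta(z)=\big|S\cap(|z-q|,\infty)\big|\,/\,|S|.$$

This cutoff equals 1 on $B(q,w)$ and vanishes outside $B(q,2w)$. Its gradient is at most $2/w$, and vanishes almost everywhere off the spheres with radius in $S$. Hence $\int v^2|\nabla\zeta|^2\le C\theta w^{d-2}$. The Poincaré inequality in $H_0^1(B(q,2w))$ and (S1) give

$$\int(\zeta v)^2\le C\Lambda\theta w^d+C\Lambda w^2\int(\zeta v)^2.$$

For $C_0$ large, the last term can be absorbed. Then (S2) on $B(q,w)$ gives $\eta^2\le C\Lambda^3\theta$.

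This is false for $\theta=c\eta^2\Lambda^{-3}$ with $c$ small. With this choice of $\theta$, the set $S'=(w,2w)\setminus S$ therefore has measure at least $w/2$.

*Step 4: a Poincaré inequality.* Let $\phi\in H^1(B(q,2w))$ be continuous and vanish on $\{f<t'\}$. On a circle or a two-dimensional sphere of radius $s$, with normalized measure, Trudinger's [1967] inequality gives

$$\|\phi-\bar\phi\|_m\le C\sqrt m\,s\,\|\nabla\phi\|_2,\qquad m\ge2,$$

where $\bar\phi$ is the mean. This is where the restriction $d\le3$ matters.

For $s\in S'$, the function $\phi$ vanishes on a fraction at least $\theta$ of the sphere, so $|\bar\phi|\le\theta^{-1/m}\|\phi-\bar\phi\|_m$. Taking $m=2+\log(1/\theta)\le CL$, we obtain $\|\phi\|_2^2\le CLw^2\|\nabla\phi\|_2^2$ on almost every such sphere.

These spheres fill a fixed proportion of $B(q,2w)$. Integrating over $S'$ and using the ordinary Poincaré inequality on the ball, we get

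$$\int_{B(q,2w)}\phi^2\le CLw^2\int_{B(q,2w)}|\nabla\phi|^2. \tag{S3}$$

*Step 5: decay.* Choose a maximal $w$-separated subset of $B_{3/4}$. Within distance $w$ of each of its points, choose a point $q$ with $f(q)\le t$. The balls $B(q,2w)$ cover $B_{3/4}$ and have bounded overlap.

Now let $v=(f-t')_+$, and let $\zeta$ vanish outside $B_{3/4}$. Summing (S3) for $\phi=\zeta v$ and applying (S1), we find

$$\int\zeta^2v^2\le CL\Lambda w^2\int v^2\big(|\nabla\zeta|^2+\zeta^2\big).$$

Divide the radii between $5/8$ and $3/4$ into $k=\lceil C_1L\rceil$ equal steps, and use a cutoff of slope $8k$ at each step. Every step inward multiplies the integral of $v^2$ by at most $CL\Lambda w^2k^2$. This factor is at most $e^{-2}$ once $C_0$ is large in terms of $C_1$.

Hence $\|v\|_{L^2(B_{5/8})}\le Ce^{-k}$. By (S2), $\sup_{B_{1/2}}v\le C\Lambda e^{-k}$, which is at most $\eta/2$ for $C_1$ large. Thus $f\le t+\eta$ on $B_{1/2}$. $\square$

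## S2 Proofs of coverage and of the upper bounds

**Proof of Proposition 1.** At $g=f$, the residual signs are uniform on $\{-1,1\}^n$, and the weights do not depend on the responses. Hence $f$ is accepted with probability at least $1-\alpha$. $\square$

**Lemma 1.** Let Assumptions 1 and 2 hold, and use the weights of Definition 2 or 3. With probability at least $1-\delta$, the following is true for every accepted $g$. Every dyadic cube $Q\subset\Omega$ with $n|Q|\ge A\log n$ contains a point where

$$|g-f|\le C\Big(\frac{\tau_Q(f)+\tau_Q(g)}{n|Q|}\Big)^{1/2}. \tag{S4}$$

Here $C$ depends only on $d,A,M,\alpha,\delta$. For Definition 2, the restriction on $|Q|$ can be dropped.

**Proof.** For both choices of weights, $\sum_Qe^{-(d+1)\tau_Q(g)}\le C$. For Definition 3, sum first over the cubes of one size and then over the sizes. For Definition 2, we count cubes containing the same locations only once. The resulting nonempty sets are nested or disjoint, so there are at most $2n$ of them. Hoeffding's inequality and a union bound now give $\kappa_g\le C$, uniformly in $g$.

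For a positive integer $m$, let $s=Am/\sqrt{n_Q}$, and suppose that $s\le1/A$. By Assumption 2 and Hoeffding's inequality, both counts

$$\#\{p_i\in Q:\epsilon_i\le s\},\qquad\#\{p_i\in Q:\epsilon_i\ge-s\}$$

are at least $(n_Q+m\sqrt{n_Q})/2$, except with probability $2e^{-m^2/2}$. Choose a constant $x\ge1$ large enough that, with probability at least $1-\delta$, this holds for all $Q$ and all such $m\ge x\sqrt{\tau_Q(f)}$. We work on this event.

Given an accepted $g$, let $m$ be the least integer exceeding both $x\sqrt{\tau_Q(f)}$ and $\kappa_g\sqrt{\tau_Q(g)}$. By Assumption 1, $s$ is bounded by the right side of (S4).

If $s>1/A$, then $|g-f|\le2M\le2MAs$ everywhere. Otherwise, suppose that $|g-f|>s$ throughout $Q$. By continuity, $g-f$ has one sign on $Q$, say positive. The residual at $p_i\in Q$ is then negative whenever $\epsilon_i\le s$. The signs in $Q$ thus sum to at most $-m\sqrt{n_Q}$, which contradicts acceptance.

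Finally, if $\tau_Q=\log n$ and $n|Q|<A\log n$, the right side of (S4) exceeds $2M$ for $C$ large. $\square$

We combine Lemma 1 with Theorem 1. Fix $p$, and write $\omega_f(r)=\omega_f(p,r)$. For $r\le r_p$, consider the largest dyadic cubes of diameter at most $r/H(\eta)$ that meet $B(p,3r/4)$. They lie in $B(p,r)$ and have volume at least $c\,(r/H(\eta))^d$. If each contains a point where $|g-f|\le s$, then Theorem 1 applied to $\pm g$ gives

$$\sup_{B(p,r/2)}|g-f(p)|\le\omega_f(r)+s+\eta\operatorname{osc}_{B(p,r)}g+C_0M^2r^2. \tag{S5}$$

The same inequality holds with $f$ and $g$ exchanged.

In the rest of this section we work on the event of Lemma 1, and $g$ is any accepted field. We put $D(r)=\sup_{B(p,r)}|g-f(p)|$. Then $|g(p)-f(p)|\le D(r)\le2M$ and $\operatorname{osc}_{B(p,r)}g\le2D(r)$.

**Proof of Theorem 2.** Part (i) is (S5) with $\eta=1/n$. The term $2M/n$ is absorbed by the last term of the bound.

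For (ii), take $\eta=1/16$ and set $\nu=H(\eta)^d(\log n)/n$. Then

$$D(r/2)\le D(r)/8+C\big\{r^\gamma+(\nu/r^d)^{1/2}\big\}.$$

Since $2^\gamma/8\le1/2$, iteration from $r_p$ gives $D(r)\le C\{r^\gamma+(\nu/r^d)^{1/2}\}$ for all $r\le r_p$. Take $r=\nu^{1/(2\gamma+d)}$. If this radius exceeds $r_p$, then $r^\gamma\ge A^{-2}$, and the claim follows from $W(p)\le2M$. $\square$

**Proof of Theorem 3(i).** Set

$$r_j=2^{-j}r_p,\qquad s_j=(nr_j^d)^{-1/2},\qquad m_f(r)=\omega_f(r)+r^2.$$

By (4) and $A\ge4$, we have $m_f(r)\le Am_f(r/2)$. Write $r(f)=r_J$, $r(g)=r_G$ and $k=|G-J|$. The definition of $J$ and the monotonicity of $m_f$ give

$$2^{-d/2}s_J\le L_n(f,p)\le2s_J. \tag{S6}$$

Members of $\mathcal E$ satisfy a uniform interior Hölder estimate [Gilbarg and Trudinger, 2001, Theorem 8.22]. Hence $s_J\le Cn^{-c}$. For $n$ large, Lemma 1 thus applies to the cubes used in (S5) at every radius $r_j$ with $j\le J$.

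Take $\eta=1/(8A)$. At radius $r_j$, these cubes have $\tau_Q(f)+\tau_Q(g)\le C(1+J-j+k)$. For $j<J$, (S5) gives

$$D(r_{j+1})\le\frac{D(r_j)}{4A}+Cm_f(r_j)+Cs_j\sqrt{1+J-j+k}.$$

Here $m_f(r_j)\le A^{J-j}s_J$ and $s_j\le s_J$. Moreover $A^{-J}\le m_f(r_J)/m_f(r_p)\le Cs_J$. Iterating from $j=0$, we obtain

$$D(r_J)\le Cs_J\sqrt{1+k}. \tag{S7}$$

It remains to bound $k$. If $G>J$, then

$$2^{(k-1)d/2}s_J=s_{G-1}<m_g(r_{G-1})\le2D(r_J)+r_J^2\le Cs_J\sqrt{1+k}.$$

This forces $k\le C$.

If $G<J-1$, use (S5) at radius $r_G$, with $f$ and $g$ exchanged. Since $m_g(r_G)\le s_G$, we get

$$m_f(r_{G+1})\le Cs_G\sqrt{1+k}+4\eta\,m_f(r_G)\le Cs_G\sqrt{1+k}+\tfrac12m_f(r_{G+1}).$$

On the other hand, $m_f(r_{G+1})\ge m_f(r_{J-1})>s_{J-1}=2^{(k-1)d/2}s_G$. Again $k\le C$. In the remaining cases $k\le1$. The result follows from (S6) and (S7). $\square$

**Proof of Theorem 4(i).** Write $\Lambda=1+\nu$. For $\nu$ above any fixed positive constant, the claim follows from Theorem 2(ii) with $\gamma=1$. We may thus assume that $\nu$ is small.

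Let $F\in\mathcal E$, and rescale $B(p,r)$ to $B_1$. After rescaling, $|b|\le Mr$ and $|u-cF|\le2M^2r^2$. For $\nu$ small, the interior estimate of Meyers [1963] bounds the local $L^4$ norm of $\nabla F$ by the $L^2$ norms of $F-F(0)$ and $\operatorname{div}(K\nabla F)$ on a larger ball. Together with the Caccioppoli inequality, it gives

$$\|\nabla F\|_{L^4(B_{1/2})}\le C\big(\operatorname{osc}_{B_1}F+r^2\big).$$

Let $e\in H_0^1(B_{1/2})$ solve

$$\Delta e=\Delta F=\operatorname{div}\big((I-K)\nabla F\big)+b\cdot\nabla F+cF-u.$$

Then $F-e$ is harmonic. Since $4>d$, Theorem 8.16 of Gilbarg and Trudinger [2001] gives $|e|\le C(\nu+r)\operatorname{osc}_{B_1}F+Cr^2$.

Apply this to $f$ and to $g$, and put $E(r)=\sup_{B(p,r)}|g-f|$. On $B(p,r/2)$, the difference $g-f$ is uniformly within $C(\nu+r)(E(r)+r)$ of a harmonic function.

Fix $\theta\le1/8$. By Lemma 1, every point of $B(p,r/4)$ is within distance $\theta r$ of a point where $|g-f|\le C_\theta s(r)$, with $s(r)=\{\log n/(nr^d)\}^{1/2}$. The gradient estimate for harmonic functions then gives

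$$E(r/4)\le C(\theta+\nu+r)E(r)+C(\nu r+r^2)+C_\theta s(r).$$

For $\theta$, $\nu$ and $r$ below suitable constants, the coefficient of $E(r)$ is at most $1/32$. Iteration yields $E(r)\le C\{\nu r+r^2+s(r)\}$ for all $r\le r_p$.

Take for $r$ the smaller of $\{\log n/(\nu^2n)\}^{1/(d+2)}$ and $(\log n/n)^{1/(d+4)}$. This gives the claim. If that radius exceeds $r_p$, the claim follows from $W(p)\le2M$. $\square$

## S3 Proofs of the lower bounds

We use two facts.

*Testing.* Let $\mathbb P_f$ be within total variation $\delta$ of a mixture of laws $\mathbb P_g$, where all the fields $g$ belong to $\mathcal E$ and share the value $g(p)$. Under $f$, an honest interval then contains both $f(p)$ and $g(p)$ with probability at least $1-2\alpha-\delta$. For a single $g$, the squared total variation is at most $\sum_i(g-f)^2(p_i)$.

*Change of variables.* Let $f$ solve (2), and let $\Phi$ be a bi-Lipschitz map of $\Omega$ onto itself, with $J_\Phi=|\det D\Phi|$. Then $f\circ\Phi$ solves (2) with coefficients

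$$J_\Phi\,D\Phi^{-1}(K\circ\Phi)D\Phi^{-\top},\qquad J_\Phi\,D\Phi^{-1}(b\circ\Phi),\qquad J_\Phi\,(c\circ\Phi),\qquad J_\Phi\,(u\circ\Phi).$$

After the equation is multiplied by a constant, the contrast and the other coefficient bounds grow by a factor that depends only on the bi-Lipschitz constant. If $\|D\Phi-I\|\le e\le1/2$, this factor is at most $1+Ce$.

In particular, for $B(p,r)\subset\Omega$ and $|q-p|\le er$, the last bound applies to

$$\Phi(z)=z+(q-p)\big(1-|z-p|/r\big)_+. \tag{S8}$$

This map sends $p$ to $q$, and is the identity outside $B(p,r)$.

**Proof of Theorem 3(ii).** Keep the notation of part (i). For $n$ large, $J\ge1$. Let $r=\varepsilon r_J$, with $\varepsilon$ a small constant. Fix $e\le1/2$ such that $1+Ce\le2$, and choose $q\in B(p,er)$ with $|f(q)-f(p)|\ge\omega_f(er)/2$.

With $\Phi$ as in (S8), the field $g=f\circ\Phi$ belongs to $\mathcal E(\Lambda,M)$. It equals $f$ outside $B(p,r)$, and $|g-f|\le2\omega_f(r)\le2s_J$ inside. Since $nr^d=\varepsilon^ds_J^{-2}$ grows polynomially, Assumption 1 gives

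$$\sum_i(g-f)^2(p_i)\le Cs_J^2\,nr^d=C\varepsilon^d.$$

This is at most $\delta^2$ for $\varepsilon$ small. By (4),

$$|g(p)-f(p)|\ge\omega_f(e\varepsilon r_J)/2\ge c\,m_f(r_{J-1})\ge c's_J.$$

The testing argument and (S6) complete the proof. $\square$

**Proof of Theorem 4(ii).** Constants may depend on $f$ and $p$. Let $\Lambda_0$ be a large constant and $\varepsilon$ a small one.

*Step 1: bounded contrast.* Let $\Lambda=1+\nu\le\Lambda_0$. For small $r$, there are two ways to change $f$ within $B(p,r)$ while staying in $\mathcal E$.

- Add a smooth bump of height $cr^2$. This only introduces a bounded forcing term.
- Compose $f$ with (S8), where $q-p$ has length $c\nu r$ and points along $\nabla f(p)$. The resulting contrast is at most $1+\nu$.

In each case the change at $p$ and the maximal change have the same order $h$, equal to $r^2$ or to $\nu r$. Choose $r$ so that $h^2nr^d=\varepsilon$. The testing argument gives lower bounds of order $n^{-2/(d+4)}$ and $(\nu^d/n)^{1/(d+2)}$, respectively.

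The second bound is needed only when $\nu\ge n^{-1/(d+4)}$. In all the cases needed, $r\to0$ and $nr^d$ grows polynomially, so Assumption 1 applies. This settles $\Lambda\le\Lambda_0$.

*Step 2: a straight channel.* Let $\Lambda>\Lambda_0$. Let $N=2^m$ be the largest power of two not exceeding $c_0\sqrt\Lambda$, where $c_0$ is small and $\Lambda_0$ is large enough that $m\ge1$. Define $r$ and $w$ by

$$w=r/N,\qquad r^2nw^d=\varepsilon/m^2. \tag{S9}$$

Then $r=\{\varepsilon N^d/(nm^2)\}^{1/(d+2)}\ge c\rho_n(\Lambda)/\log n$. Since $\Lambda\le n^a$, both $1/r$ and $nw^d$ grow at least polynomially in $n$.

As $\nabla f(p)\ne0$, there are smooth coordinates $z=(z_1,z')$ centered at $p$, with $z_1=f-f(p)$ and with $z'$ constant along the gradient lines of $f$. Put $\tilde g=f+\tilde h$, where

$$\tilde h(z)=\frac r2\Big(1-\frac{|z_1|}r\Big)_+\Big(1-\frac{|z'|}w\Big)_+.$$

On the support of $\tilde h$, with gradients taken in the original coordinates, define

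$$e=\frac{\nabla f}{|\nabla f|},\qquad R=I+(N-1)ee^\top,\qquad\xi=\frac{R\nabla\tilde g}{N|\nabla f|},\qquad S=\frac{ee^\top}{\xi\cdot e}+I-\frac{\xi\xi^\top}{|\xi|^2}.$$

We have $\xi\cdot e=1+\partial\tilde h/\partial z_1\in[1/2,3/2]$, and $|\xi|\le C$ because $|\nabla\tilde g|\le CN$. On this compact range of $(\xi,e)$, the matrix $S$ is positive definite. Its eigenvalues therefore lie between two positive constants. Also $S\xi=e$.

Set $\tilde K=RSR$ on the support of $\tilde h$, and $\tilde K=N^2I$ elsewhere. Then $\tilde K\nabla\tilde g=N^2\nabla f$ almost everywhere in $\Omega$, and this vector field is divergence free. Hence $\tilde g$ solves a pure diffusion equation of contrast at most $CN^2$.

*Step 3: bending the channel.* Let $\psi:\mathbb R\to\mathbb R^{d-1}$ be $\sqrt2$-Lipschitz, with $\psi(0)=0$, $|\psi|\le\sqrt2\,r$ and support in $[-2r,2r]$. Let $\chi$ be a cutoff on $\mathbb R^{d-1}$ of slope $1/4$, equal to 1 on the ball of radius 3 and to 0 outside the ball of radius 7. Consider

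$$\Phi_\psi(z)=\big(z_1,\;z'-\psi(z_1)\chi(z'/r)\big).$$

This map is uniformly bi-Lipschitz, is the identity outside a small neighborhood of $p$, and leaves $f$ unchanged. Hence $\tilde g\circ\Phi_\psi=f+h_\psi$, where

$$h_\psi(z)=\frac r2\Big(1-\frac{|z_1|}r\Big)_+\Big(1-\frac{|z'-\psi(z_1)|}w\Big)_+.$$

For $c_0$ small and $n$ large, all the fields $f+h_\psi$ belong to $\mathcal E(\Lambda,M)$. They all take the value $f(p)+r/2$ at $p$.

*Step 4: an unpredictable path.* Let $V_{k,l}$ be independent and uniform on $[-1,1]^{d-1}$, and define

$$\Gamma(t)=\frac1{m+1}\sum_{k=0}^m\int_0^tV_{k,\lfloor s/2^k\rfloor}\,ds,\qquad0\le t\le N.$$

Set $\psi(z_1)=w\Gamma(|z_1|/w)$ for $|z_1|\le r$, and let $\psi$ return linearly to zero at $\pm2r$. This path meets the requirements of Step 3.

Let $\Gamma^*$ be an independent copy of $\Gamma$, with associated path $\psi^*$. Call $t\in\{0,\dots,N-1\}$ a *meeting time* if $|\Gamma(t)-\Gamma^*(t)|\le5$. Let $Z$ be the number of meeting times.

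For integers $t\ge0$ and $s\ge1$ with $t+s<N$, the interval $[t,t+s]$ contains a dyadic block of length $2^k\ge s/4$, with $0\le k\le m$. The velocity of $\Gamma$ attached to this block does not affect either path up to time $t$. It adds to the first coordinate of $\Gamma(t+s)$ a uniform variable with range $2^{k+1}/(m+1)$.

Condition on all the other velocities. It follows that, given both paths up to time $t$, the probability of a meeting at $t+s$ is at most

$$\varphi(s)=\min\{1,\,20(m+1)/s\}.$$

Set $\varphi(0)=1$, so that $\sum_{s=0}^N\varphi(s)\le Cm^2$. Expand $(1+x)^Z$ over increasing sequences of meeting times, and condition successively. For $x\ge0$, this gives

$$\mathbb E(1+x)^Z\le\sum_{j\ge0}(Cm^2x)^j. \tag{S10}$$

*Step 5: the second moment.* The supports of $h_\psi$ and $h_{\psi^*}$ can intersect in the region $wt\le|z_1|\le w(t+1)$ only if $t$ is a meeting time. In that region, the support of $h_\psi$ is covered by two cubes of side $Cw$. By Assumption 1 and (S9),

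$$\sum_ih_\psi(p_i)h_{\psi^*}(p_i)\le Cr^2nw^dZ=C\varepsilon Z/m^2.$$

Let $\bar{\mathbb P}$ be the mixture of the laws $\mathbb P_{f+h_\psi}$. For standard Gaussian errors and $\varepsilon$ small, (S10) gives

$$1+\chi^2(\bar{\mathbb P},\mathbb P_f)=\mathbb E\exp\Big\{\sum_ih_\psi(p_i)h_{\psi^*}(p_i)\Big\}\le\frac1{1-C\varepsilon}.$$

Thus the total variation between $\bar{\mathbb P}$ and $\mathbb P_f$ is at most $\delta$ for $\varepsilon$ small. By the testing argument, every honest interval has length at least $r/2\ge c\rho_n(\Lambda)/\log n$, with probability at least $1-2\alpha-\delta$ under $f$. $\square$
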